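# Strong Convergence without Projections for Pseudomonotone Variational Inequalities in q-Uniformly Convex Spaces: A Constraint Qualification Suffices and Cannot Be Omitted

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Liu and Yan stated a strong convergence theorem for Lipschitz pseudomonotone variational inequalities in 2-uniformly convex, uniformly smooth Banach spaces. Each step of their method needs a generalized projection onto the feasible set. For solvable problems in $q$-uniformly convex spaces, we reach the same limit without this projection under either of two constraint qualifications. If the feasible set has nonempty interior, separating hyperplanes suffice, the iteration is explicit, and the operator need only be continuous and pseudomonotone on that set. If the set is a sublevel set of a convex function with a Hölder error bound, or an error bound with any modulus prescribed in advance, subgradients suffice, provided that the function and the operator are Lipschitz on bounded sets and the operator is pseudomonotone on the whole space. Without a qualification, no deterministic method using values and gradients of the constraint function always converges to a solution, even for a constant operator in $\mathbb R^3$.

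**Keywords:** pseudomonotone variational inequality, projection-free algorithm, constraint qualification, Banach space, strong convergence

## 1 Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. Given an operator $F$ with values in $E^*$, the variational inequality $VI(C,F)$ asks for $p\in C$ with
$$\langle Fp,y-p\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
We write $\Gamma$ for its solution set.

Korpelevich's method [11] for (1.1) projects onto $C$ twice per step, and Tseng's method [22] projects once. Shehu [21] carried the latter to 2-uniformly convex Banach spaces. In 2023, Chang, Liu and Yan [2] considered
$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\tau_nFx_n),\\ z_n=J^{-1}(Jy_n+\tau_n(Fx_n-Fy_n)),\\ x_{n+1}=J^{-1}(\alpha_nJx_1+(1-\alpha_n)Jz_n),\end{cases}\tag{1.2}$$
where $J$ is the duality mapping, $\Pi_C$ is the generalized projection and $\tau_n$ is self-adaptive. Their Theorem 3.8 asserts that $x_n\to\Pi_\Gamma x_1$ when $E$ is 2-uniformly convex and uniformly smooth, $F:E\to E^*$ is Lipschitz and pseudomonotone, and $\Gamma\ne\emptyset$. The last inequality in [2, (3.15)] uses monotonicity rather than pseudomonotonicity, and we do not rely on their argument. Other Banach space methods, such as [19, 25], also project onto $C$ or onto subsets of $C$.

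Such a projection is a convex program and seldom has a closed form. Fukushima [4] replaced $C$ by half-spaces for strongly monotone operators in $\mathbb R^n$; see [5] for Hilbert spaces. Konnov [10] weakened the monotonicity in $\mathbb R^n$. For monotone operators in Hilbert spaces, Bello Cruz and Iusem [1] obtained weak convergence of averages. Xu [24] obtained strong convergence when $I-F$ is nonexpansive and $C$ is a fixed point set with a Hölder error bound.

The closest recent result is due to Díaz Millán [3]. It gives strong convergence without projections onto $C$ for maximal monotone operators in Hilbert spaces. It requires a known Slater point and, in every step, an approximate maximizer of $y\mapsto\langle Fy,x_n-y\rangle$ over $C$. As noted in [3], finding this maximizer may be as hard as projecting.

We prove three results in $q$-uniformly convex spaces, a class that contains the spaces of [2].

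1. Suppose that $C$ has nonempty interior, $F$ is continuous and pseudomonotone on $C$, and $\Gamma\neq\emptyset$. In the spaces of [2], our iteration reads
$$x_{n+1}=J^{-1}\big(\alpha_nJx_1+(1-\alpha_n)Jx_n-\beta_ng_n\big).\tag{1.3}$$
Here $g_n$ is the normalized value $Fx_n$ if $x_n\in C$, and any unit functional separating $x_n$ from $C$ otherwise. With an explicit rule for $\alpha_n$, we prove $x_n\to\Pi_\Gamma x_1$ (Theorem 3.7). No interior point, line search, Lipschitz condition or weak continuity is needed. The theorem also allows some constraints to be handled by projection, so it covers every problem considered in [2]. Corollary 3.9 removes the maximization oracle from the convergence theorem of [3].

2. Suppose that $C=\{c\le0\}$ with $c$ convex, that $c$ and $F$ are Lipschitz on bounded sets, that $F$ is pseudomonotone on $E$, and that $\Gamma\ne\emptyset$. Then interior points are unnecessary if $c$ satisfies an error bound with a prescribed modulus (Theorem 3.13). One choice of parameters covers all Hölder bounds, with unknown constants and exponents.

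3. If the qualification is dropped, no deterministic first-order method converges to a solution for all smooth convex $c$, already in $\mathbb R^3$ (Theorem 3.15).

Several ingredients are classical. Switching between operator steps and feasibility steps goes back to Polyak [18]; see [15] for variational inequalities. Anchoring is due to Halpern [7]. The affine function carried by our iteration is related to Kiwiel's aggregate cuts [9], Nesterov's dual averaging [17] and Haugazeau's half-space [12]. The negative result uses a resisting oracle [16] and a smoothed maximum, in the spirit of [6]. We claim no rates of convergence.

## 2 Preliminaries

Let $q\ge2$ and $q'=q/(q-1)$. The space $E$ is *$q$-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$. Such spaces are reflexive. They include $L^p$, $1<p<\infty$, with $q=\max\{2,p\}$. Put $\psi(x)=\|x\|^q/q$. By [23], there is $\mu>0$ such that
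$$\psi\Big(\frac{x+y}2\Big)\le\frac{\psi(x)+\psi(y)}2-\frac{\|x-y\|^q}{2\mu},\qquad\forall x,y\in E.\tag{2.1}$$
We set $\nu=\mu^{1/(q-1)}$. These constants are used only in the proofs.

For a nonempty closed convex set $K$ and $\xi\in E^*$, let $Q_K\xi$ be the unique minimizer of $\psi-\xi$ on $K$. The map $Q_E$ is a duality mapping of $E^*$ and involves no constraint; in $L^p$ it is given by an explicit formula. If $q=2$ and $E$ is smooth, then $Q_K=\Pi_KJ^{-1}$ and $Q_E=J^{-1}$.

All affine functions are continuous, and $\nabla a\in E^*$ denotes the linear part of $a$. We write $t_+=\max\{t,0\}$, and $B(v,\rho)$ for a closed ball.

**Lemma 2.1** *Let $a,b$ be affine, $x=Q_K(-\nabla a)$ and $m=\min_K(\psi+a)$. Then*

(a) $\psi(w)+a(w)\ge m+\mu^{-1}\|w-x\|^q$ *for all* $w\in K$;

(b) $\|Q_K\xi-Q_K\xi'\|\le\nu\|\xi-\xi'\|^{1/(q-1)}$ *for all* $\xi,\xi'\in E^*$;

(c) $\min_K(\psi+a+b)\ge m+b(x)-\nu\|\nabla b\|^{q'}$.

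**Proof.** For (a), bound the value of $\psi+a$ at $(x+w)/2$ from below by $m$ and from above by (2.1). Applying (a) at $Q_K\xi$ and at $Q_K\xi'$ and adding gives
$$2\mu^{-1}\|Q_K\xi-Q_K\xi'\|^q\le\langle\xi-\xi',Q_K\xi-Q_K\xi'\rangle,$$
which implies (b). Finally, (c) follows from (a) and the inequality $\|\nabla b\|t-t^q/\mu\le\nu\|\nabla b\|^{q'}$ for $t\ge0$. ∎

**Definition 2.2** An operator $F$ is *pseudomonotone* on $K$ if, for all $x,y\in K$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

The next two lemmas are standard.

**Lemma 2.3** *Let $F$ be continuous and pseudomonotone on a nonempty closed convex subset $K$ of a reflexive space. Then $p\in K$ solves $VI(K,F)$ if and only if $\langle Fy,y-p\rangle\ge0$ for all $y\in K$. In particular, the solution set is closed and convex. It is nonempty if $K$ is bounded.*

**Proof.** Necessity is pseudomonotonicity. For sufficiency, take $y=p+t(w-p)$ with $w\in K$ and let $t\downarrow0$.

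The inequality has a solution on every polytope in $K$ by [8]. Hence the weakly closed sets $\{p\in K:\langle Fy,y-p\rangle\ge0\}$, $y\in K$, have the finite intersection property. If $K$ is bounded, weak compactness gives a common point. ∎

**Lemma 2.4** *Suppose that nonnegative sequences satisfy $W_{n+1}\le(1+a_n)W_n+b_n-d_n$ for all large $n$, with $\sum a_n<\infty$ and $\sum b_n<\infty$. Then $\sum d_n<\infty$.*

**Proof.** Divide by the bounded product $\prod_{i\le n}(1+a_i)$ and sum. ∎

## 3 Main Results

We begin with the following assumptions.

**Assumption 3.1** $E$ is $q$-uniformly convex for some $q\ge2$.

**Assumption 3.2** $C=C_0\cap C_1$, where $C_0,C_1$ are closed and convex and $C_0\cap\operatorname{int}C_1\ne\emptyset$.

**Assumption 3.3** $F:C_1\to E^*$ is norm continuous and pseudomonotone on $C_1$.

The set $C_1$ will be accessed only through separation. Our main case is $C_0=E$, in which nothing is projected.

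Fix an anchor $u\in E^*$ and put
$$h=\psi-u,\qquad h_*=\inf_\Gamma h,$$
with $h_*=+\infty$ if $\Gamma=\emptyset$. The sublevel sets of $h$ are bounded. Choose $\beta_n\in(0,1]$ such that, with $B_n=1+\sum_{i<n}\beta_i$,
$$\sum_n\beta_n=\infty,\qquad\sum_n(\beta_nB_n)^{q'}<\infty.\tag{3.1}$$
The choice $\beta_n=1/n$ works for every $q$. The sequence $\gamma_n=\nu(\beta_nB_n)^{q'}$ is then summable.

**Algorithm 3.4** Set $\xi_1=u$, $\tau_1=0$ and $n=1$.

**Step 1** Compute $x_n=Q_{C_0}\xi_n$.

**Step 2** If $x_n\in C_1$, put $g_n=Fx_n/\|Fx_n\|$, with $g_n=0$ when $Fx_n=0$. If $x_n\notin C_1$, take any $g_n\in E^*$ such that
$$\|g_n\|=1,\qquad\langle g_n,w-x_n\rangle\le0\quad\forall w\in C_1.\tag{3.2}$$

**Step 3** Compute
$$e_n=\tau_n-\langle u-\xi_n,x_n\rangle,\qquad\alpha_n=\beta_n\min\{1,(e_n)_+\},\tag{3.3}$$
$$\xi_{n+1}=\alpha_nu+(1-\alpha_n)\xi_n-\beta_ng_n,\qquad\tau_{n+1}=(1-\alpha_n)\tau_n+\beta_n\langle g_n,x_n\rangle.\tag{3.4}$$
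Increase $n$ by one and return to Step 1.

If $C_1$ is described by continuous convex inequalities, a normalized subgradient of any violated constraint satisfies (3.2).

For the analysis, define $\ell_n(w)=\langle u-\xi_n,w\rangle-\tau_n$. Then $\ell_1=0$, $e_n=-\ell_n(x_n)$, and
$$\ell_{n+1}=(1-\alpha_n)\ell_n+\beta_n\langle g_n,\cdot-x_n\rangle.\tag{3.5}$$
The point $x_n$ minimizes $h+\ell_n$ on $C_0$. We denote the minimum value by
$$D_n=\min_{C_0}(h+\ell_n)=h(x_n)-e_n.$$

The first lemma shows that, below the level $h_*$, both kinds of step make uniform progress toward one fixed point.

**Lemma 3.5** *Let Assumptions 3.1–3.3 hold and let $r<h_*$. There are $v\in C_0$ and $\rho>0$ such that*
$$\langle g_n,x_n-v\rangle\ge\rho\qquad\text{whenever }h(x_n)\le r.\tag{3.6}$$

**Proof.** Put $L_r=\{y\in C:h(y)\le r\}$ and fix $w_0\in C_0\cap\operatorname{int}C_1$. We claim that there are $v\in C_0$ and $\rho>0$ with
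$$B(v,\rho)\subset C_1,\qquad\langle Fy,y-v\rangle\ge\rho\|Fy\|\quad\forall y\in L_r.\tag{3.7}$$
If $L_r=\emptyset$, take $v=w_0$.

Otherwise choose $r'\in(r,h_*)$. By Lemma 2.3, $VI(L_{r'},F)$ has a solution $v_0$. Since $h(v_0)<h_*$, we have $v_0\notin\Gamma$, so $\langle Fv_0,w-v_0\rangle<0$ for some $w\in C$. Choose $t\in(0,1)$ with $(1-t)r+th(w)\le r'$. For every $y\in L_r$, the point $(1-t)y+tw$ lies in $L_{r'}$. Therefore
$$\inf_{y\in L_r}\langle Fv_0,y-v_0\rangle\ge\frac{t}{1-t}\langle Fv_0,v_0-w\rangle>0.\tag{3.8}$$

As $L_r$ is bounded, the function $v'\mapsto\inf_{y\in L_r}\langle Fv',y-v'\rangle$ is continuous on $C_1$. It is thus positive near $v_0$. Take $v\neq v_0$ on the segment $[v_0,w_0]$, sufficiently close to $v_0$ (take $v=w_0$ if $v_0=w_0$). Then $v\in C_0\cap\operatorname{int}C_1$, and the function is positive on some ball $B(v,\rho)\subset C_1$. Pseudomonotonicity gives
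$$\langle Fy,y-v'\rangle\ge0\qquad\forall y\in L_r,\ v'\in B(v,\rho).$$
Minimizing over $v'$ proves (3.7).

Now let $h(x_n)\le r$. If $x_n\in C_1$, then $x_n\in L_r$. Also $Fx_n\ne0$, since $x_n\notin\Gamma$. Hence (3.7) gives (3.6). If $x_n\notin C_1$, apply (3.2) to all $w\in B(v,\rho)$. ∎

**Lemma 3.6** *Under Assumptions 3.1–3.3, for every $n$,*
$$\ell_n\le0\ \text{ on }\Gamma,\qquad D_n\le h_*,\qquad D_{n+1}\ge D_n+\alpha_ne_n-\gamma_n,\qquad\alpha_ne_n\ge0.$$

**Proof.** Let $p\in\Gamma$. We have $\langle g_n,p-x_n\rangle\le0$, by Lemma 2.3 if $x_n\in C_1$ and by (3.2) otherwise. Induction in (3.5) gives $\ell_n(p)\le0$, and hence $D_n\le h(p)$.

Induction also gives $\|\nabla\ell_n\|\le B_n-1$. Thus $b=\ell_{n+1}-\ell_n$ satisfies
$$\|\nabla b\|\le\beta_nB_n,\qquad b(x_n)=\alpha_ne_n\ge0.\tag{3.9}$$
The third assertion now follows from Lemma 2.1(c). ∎

**Theorem 3.7** *Let Assumptions 3.1–3.3 and (3.1) hold. Then Algorithm 3.4 satisfies $D_n\to h_*$. If $\Gamma\ne\emptyset$, then $\{x_n\}$ converges strongly to $p=Q_\Gamma u$, and*
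$$\|x_n-p\|^q\le\mu\,(h_*-D_n).\tag{3.10}$$
*If $\Gamma=\emptyset$, then $D_n\to+\infty$.*

**Proof.** By Lemma 3.6, the sequence $D_n+\sum_{i<n}\gamma_i$ is nondecreasing. So $D_n$ has a limit $D\in(-\infty,+\infty]$, and $D\le h_*$.

Suppose that $D<h_*$. Then $D$ is finite and $\sum\alpha_ne_n<\infty$. Choose $r\in(D,h_*)$, and take $v,\rho$ from Lemma 3.5. Put
$$M=h(v)-\inf_nD_n\ge0,\qquad W_n=\ell_n(v)+M.$$
By Lemma 2.1(a),
$$W_n\ge h(v)+\ell_n(v)-D_n\ge\mu^{-1}\|x_n-v\|^q\ge0.\tag{3.11}$$
In particular $-\ell_n(v)\le M$, so (3.5) yields
$$W_{n+1}\le W_n+M\alpha_n+\beta_n\langle g_n,v-x_n\rangle.\tag{3.12}$$
Fix $\varepsilon\in(0,1)$ with $M\varepsilon\le\rho/2$ and $D+\varepsilon<r$. Let $I=\{n:e_n>\varepsilon\}$.

**Case 1** Let $n\in I$. Then $\alpha_ne_n\ge\varepsilon^2\beta_n$, and consequently $\sum_{n\in I}\beta_n<\infty$. By (3.11), $\|x_n-v\|\le1+\mu W_n$. Hence (3.12) gives
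$$W_{n+1}\le(1+\mu\beta_n)W_n+(M+1)\beta_n.$$

**Case 2** Let $n\notin I$ be large. Then $h(x_n)=D_n+e_n\le r$ and $\alpha_n\le\varepsilon\beta_n$. From (3.6) and (3.12),
$$W_{n+1}\le W_n-\tfrac\rho2\beta_n.$$

Lemma 2.4 now gives $\sum_{n\notin I}\beta_n<\infty$. Thus $\sum\beta_n<\infty$, contrary to (3.1). We conclude that $D=h_*$.

If $\Gamma\ne\emptyset$, then $p=Q_\Gamma u$ is well defined by Lemma 2.3, and $h(p)=h_*$. Lemmas 2.1(a) and 3.6 give
$$\mu^{-1}\|x_n-p\|^q\le h(p)+\ell_n(p)-D_n\le h_*-D_n\to0.\qquad∎$$

**Remark 3.8** Let $E$ be as in [2], and use $u=Jx_1$, where $x_1$ is the starting point of (1.2). Then $Q_\Gamma u=\Pi_\Gamma x_1$. For $C_0=E$, Algorithm 3.4 is the iteration (1.3). For $C_0=C$ and $C_1=E$, Assumption 3.2 holds for every $C$, so Theorem 3.7 solves every problem admitted in [2, Theorem 3.8]. In between, simple constraints with empty interior can be placed in $C_0$ and all others in $C_1$.

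The proof also applies to point-to-set monotone operators, which is the setting of [3].

**Corollary 3.9** *Let Assumption 3.1 and (3.1) hold. Let $A:E\to2^{E^*}$ be maximal monotone, with $C\subset\operatorname{dom}A$ and $\operatorname{int}C\ne\emptyset$. Put $\Gamma=(A+N_C)^{-1}0$, where $N_C$ is the normal cone operator. Run Algorithm 3.4 with $C_0=E$, $C_1=C$, and an arbitrary element of $Ax_n$ in place of $Fx_n$. Then the conclusions of Theorem 3.7 hold.*

**Proof.** We use three standard facts [13, 20].

- $A+N_K$ is maximal monotone whenever $K\subset\operatorname{dom}A$ is closed and convex with nonempty interior.
- A maximal monotone operator with bounded domain in a reflexive space is surjective.
- $A$ is locally bounded on the interior of its domain.

By the first fact, $\Gamma$ is closed and convex. Lemma 3.6 remains valid by monotonicity. It remains to prove (3.7), with $Fy$ replaced by any $y^*\in Ay$, when $L_r\ne\emptyset$.

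For $r'\in(r,h_*)$, the set $L_{r'}$ is bounded and has nonempty interior. Hence there are $v_0\in L_{r'}$ and $v_0^*\in Av_0$ with $-v_0^*\in N_{L_{r'}}(v_0)$. The proof of (3.8), followed by monotonicity, gives $\kappa>0$ such that
$$\langle y^*,y-v_0\rangle\ge\kappa\qquad\forall y\in L_r,\ y^*\in Ay.$$
Choose a ball $B(w_0,\rho_0)\subset C$ on which $A$ is bounded. By monotonicity, there is $\kappa'>0$ with $\langle y^*,y-w\rangle\ge-\kappa'$ for all $w$ in this ball and all such $y,y^*$. Therefore
$$\langle y^*,y-w_0\rangle\ge\rho_0\|y^*\|-\kappa'.$$
Take $t\in(0,1)$ with $(1-t)\kappa\ge t\kappa'$. Then (3.7) holds for $v=(1-t)v_0+tw_0$ and $\rho=t\rho_0$. ∎

We now turn to sets that may have empty interior. Call a sequence *rapid* if its norms are $O(k^{-m})$ for every $m$. This property is preserved by sums, by positive powers of the norms and by polynomial factors.

**Assumption 3.10** $C=\{x\in E:c(x)\le0\}$, where $c$ is convex and Lipschitz on bounded sets. The operator $F:E\to E^*$ is pseudomonotone and Lipschitz on bounded sets, and $\Gamma\ne\emptyset$. With
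$$\omega_R(\varepsilon)=\sup\{\operatorname{dist}(x,C):\|x\|\le R,\ c(x)\le\varepsilon\},\qquad\sup\emptyset=0,$$
the positive tolerances $\varepsilon_k$ are rapid, and $\{\omega_R(\varepsilon_k)\}_k$ is rapid for every $R>0$.

The choice $\varepsilon_k=2^{-k}$ is admissible whenever $\omega_R(\varepsilon)=O(\varepsilon^{\theta_R})$ for some $\theta_R>0$. An example is $c(x)=\|Tx-b\|$, where $T$ is a bounded linear operator with closed range. More generally, suppose that $\omega_R=O(\omega)$ near $0$ for a prescribed function $\omega$ with $\omega(0+)=0$. Then it suffices to take $\varepsilon_k\le2^{-k}$ with $\omega(\varepsilon_k)\le2^{-k}$.

There is a new difficulty here. The operator must be evaluated at infeasible points, where $\langle Fx,p-x\rangle\le0$ can fail, and normalization magnifies the error. We control this by restarting and by discarding very small values of $F$. The resulting method is slow; its purpose is to show what information suffices.

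**Algorithm 3.11** First define a procedure $P(\xi,\varepsilon)$. Start with the affine function $m_1=0$. For $i=1,2,\dots$, compute $y_i=Q_E(\xi-\nabla m_i)$ and proceed as follows.

- If $c(y_i)>\varepsilon$, take $\eta_i\in\partial c(y_i)$ and put
$$m_{i+1}=m_i+\beta_i\,\frac{c(y_i)+\langle\eta_i,\cdot-y_i\rangle}{\max\{1,\|\eta_i\|\}}.$$
- Otherwise, if $m_i(y_i)<-\varepsilon$, put $m_{i+1}=(1-\beta_i)m_i$.
- Otherwise, return $P(\xi,\varepsilon)=y_i$.

For each $k\ge1$, set $\ell_1^k=0$ and perform the following steps for $n=1,\dots,k$.

**Step 1** Compute $x_n^k=P(u-\nabla\ell_n^k,\varepsilon_k)$.

**Step 2** Put $g_n^k=Fx_n^k/\|Fx_n^k\|$ if $\|Fx_n^k\|\ge1/k$, and $g_n^k=0$ otherwise.

**Step 3** Put $\alpha_n^k=\beta_n\min\{1,(-\ell_n^k(x_n^k))_+\}$ and
$$\ell_{n+1}^k=(1-\alpha_n^k)\ell_n^k+\beta_n\langle g_n^k,\cdot-x_n^k\rangle.$$

The $k$-th output is $z_k=x_k^k$.

**Lemma 3.12** *Let Assumptions 3.1, 3.10 and (3.1) hold. The procedure $P$ always terminates. For every $R>0$ there is a rapid sequence $\{\delta_k\}$ such that, for all large $k$,*
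$$\|P(\xi,\varepsilon_k)-Q_C\xi\|\le\delta_k\quad\text{whenever}\quad\|\xi\|\le\|u\|+k,\ \ \|Q_C\xi\|\le R.$$

**Proof.** Put $f=\psi-\xi$, $\bar y=Q_C\xi$ and $\Delta_i=\min_E(f+m_i)$. Each $m_i$ is nonpositive on $C$. By Lemma 2.1(a),
$$\Delta_i+\mu^{-1}\|y_i-\bar y\|^q\le f(\bar y).\tag{3.13}$$
The increment $b_i=m_{i+1}-m_i$ satisfies $\|\nabla b_i\|\le\beta_iB_i$ and $b_i(y_i)>0$. By Lemma 2.1(c),
$$\Delta_{i+1}\ge\Delta_i+b_i(y_i)-\gamma_i.$$
So $\Delta_i$ is bounded below, and (3.13) shows that $\{y_i\}$ is bounded. Hence $\|\eta_i\|\le K$ for some $K\ge1$, and $b_i(y_i)\ge\beta_i\varepsilon/K$. An infinite run would give $\Delta_i\to\infty$, contrary to (3.13).

Let $\varepsilon=\varepsilon_k$. By the stopping rule and (3.13), the output $y$ satisfies
$$c(y)\le\varepsilon_k,\qquad f(y)\le f(\bar y)+\varepsilon_k.$$
By convexity, both inequalities hold on the segment $[\bar y,y]$. Let $y'$ be the point of this segment at distance $\min\{1,\|y-\bar y\|\}$ from $\bar y$, and let $w\in C$ be nearest to $y'$. Writing $\omega=\omega_{R+1}(\varepsilon_k)$, we have $\|w-y'\|\le\min\{1,\omega\}$.

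On $B(0,R+2)$, the function $f$ has Lipschitz constant at most $\Lambda_k=(R+2)^{q-1}+\|u\|+k$. Lemma 2.1(a) therefore gives
$$\mu^{-1}\|w-\bar y\|^q\le f(w)-f(\bar y)\le\varepsilon_k+\Lambda_k\omega.$$
It follows that
$$\|y'-\bar y\|\le\delta_k:=\omega+\big(\mu(\varepsilon_k+\Lambda_k\omega)\big)^{1/q}.$$
This sequence is rapid, and $y'=y$ as soon as $\delta_k<1$. ∎

**Theorem 3.13** *Let Assumptions 3.1, 3.10 and (3.1) hold. Then the outputs $z_k$ of Algorithm 3.11 converge strongly to $p=Q_\Gamma u$.*

**Proof.** For comparison only, let $\ell_n,x_n,g_n,\alpha_n,D_n$ be generated by Algorithm 3.4 with $C_0=C$ and $C_1=E$. By Theorem 3.7, $D_n\to h(p)$. Put
$$\bar x_n^k=Q_C(u-\nabla\ell_n^k),\qquad D_n^k=\min_C(h+\ell_n^k),$$
$$R_0=\Big(\mu\big(h(p)-D_1+\textstyle\sum_i\gamma_i+2\big)\Big)^{1/q},\qquad R=\|p\|+R_0.$$
Take $\delta_k$ from Lemma 3.12, and let $L$ be a Lipschitz constant of $F$ on $B(0,R+1)$. The sequence $\zeta_k=(1+k+kLR_0)\delta_k$ is rapid. We consider only $k$ so large that Lemma 3.12 applies and $k\zeta_k\le1$.

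*Estimates along the whole $k$-th run.* We show by induction on $n\le k$ that
$$\ell_n^k(p)\le(n-1)\zeta_k,\qquad D_n^k\ge D_1-\sum_{i<n}\gamma_i-(n-1)\zeta_k.\tag{3.14}$$
This is clear for $n=1$. Assume it for $n$, and abbreviate $x=x_n^k$, $\bar x=\bar x_n^k$. Lemma 2.1(a) gives $\|\bar x-p\|\le R_0$. Since $\|\nabla\ell_n^k\|\le B_n-1\le k$, Lemma 3.12 gives
$$\|x_n^k-\bar x_n^k\|\le\delta_k.\tag{3.15}$$
As $\bar x\in C$, Lemma 2.3 gives $\langle F\bar x,p-\bar x\rangle\le0$. Hence
$$\langle Fx,p-x\rangle\le\langle Fx-F\bar x,p-\bar x\rangle+\langle Fx,\bar x-x\rangle\le(LR_0+\|Fx\|)\delta_k.$$
By Step 2, $\langle g_n^k,p-x\rangle\le(kLR_0+1)\delta_k\le\zeta_k$. This proves the first inequality of (3.14) for $n+1$.

As in (3.9), $b=\ell_{n+1}^k-\ell_n^k$ satisfies $b(x)\ge0$ and $\|\nabla b\|\le\beta_nB_n\le k$. Thus $b(\bar x)\ge-\zeta_k$, and Lemma 2.1(c) yields
$$D_{n+1}^k\ge D_n^k-\gamma_n-\zeta_k.\tag{3.16}$$
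The induction is complete, and (3.15), (3.16) hold for all $n\le k$.

*Comparison at a fixed step.* We claim that, for each fixed $n$, the linear part and the constant term of $\ell_n^k-\ell_n$ are rapid in $k$. This is trivial for $n=1$. If it holds for $n$, then $x_n^k-x_n$ is rapid by Lemma 2.1(b) and (3.15). Consequently $\alpha_n^k-\alpha_n$ and $Fx_n^k-Fx_n$ are rapid.

If $Fx_n\ne0$, then $\|Fx_n^k\|\ge1/k$ for large $k$, and $g_n^k-g_n$ is rapid. If $Fx_n=0$, then $\|Fx_n^k\|<1/k$ for large $k$, and $g_n^k=0=g_n$. In both cases the claim follows for $n+1$. In particular, $D_n^k\to D_n$ as $k\to\infty$.

*Conclusion.* For fixed $N$, summing (3.16) gives
$$D_k^k\ge D_N^k-\sum_{i\ge N}\gamma_i-k\zeta_k.$$
Letting $k\to\infty$ and then $N\to\infty$, we obtain $\liminf_kD_k^k\ge h(p)$. By Lemma 2.1(a) and (3.14),
$$\mu^{-1}\|\bar x_k^k-p\|^q\le h(p)+k\zeta_k-D_k^k.$$
So $\bar x_k^k\to p$, and (3.15) gives $z_k\to p$. ∎

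Finally, we show that the constraint qualifications cannot simply be deleted. The next lemma lets us add constraints without changing information already given to a method.

**Lemma 3.14** *Let $\{a_i\}$ be a finite or infinite sequence of affine functions on Euclidean $\mathbb R^3$. Suppose that $\|\nabla a_i\|\le2^{-i}$ and that $S=\{x:a_i(x)\le0\ \forall i\}$ is nonempty. For each $x$, the equation*
$$\sigma=\sum_i(a_i(x)-\sigma)_+\tag{3.17}$$
*has a unique root $\sigma(x)\ge0$, and $\sigma(x)=0$ exactly when $x\in S$. Put*
$$\lambda_i(x)=(a_i(x)-\sigma(x))_+,\qquad c(x)=\tfrac12\sigma(x)^2+\tfrac12\sum_i\lambda_i(x)^2.$$
*Then $c$ is convex, $\{c\le0\}=S$, and $\nabla c=\sum_i\lambda_i\nabla a_i$ is $1$-Lipschitz. Appending functions $a_j$ with $a_j(x)\le\sigma(x)$ changes none of $\sigma(x)$, $c(x)$, $\nabla c(x)$.*

**Proof.** We have $a_i(x)\le2^{-i}\operatorname{dist}(x,S)$. So the right side of (3.17) is finite, continuous and nonincreasing for $\sigma\ge0$. This proves the assertions about the root and about $\{c\le0\}$. The last assertion follows from uniqueness of the root.

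Let $G=\sum_i\lambda_i\nabla a_i$, and let $\delta$ denote the value at $y$ minus the value at $x$. Note that $\sigma=\sum_i\lambda_i$. Moreover $\lambda_i+\sigma\ge a_i$, with equality wherever $\lambda_i>0$. Hence
$$\delta c\ge\sigma(x)\,\delta\sigma+\sum_i\lambda_i(x)\,\delta\lambda_i=\sum_i\lambda_i(x)(\delta\sigma+\delta\lambda_i)\ge\sum_i\lambda_i(x)\,\delta a_i=\langle G(x),y-x\rangle.$$
Thus $c$ is convex and $G(x)\in\partial c(x)$.

Since $t\mapsto t_+$ is nondecreasing and $1$-Lipschitz, $\delta\lambda_i(\delta a_i-\delta\sigma)\ge(\delta\lambda_i)^2$. Summing and using the Cauchy–Schwarz inequality, we get
$$\langle\delta G,y-x\rangle\ge(\delta\sigma)^2+\sum_i(\delta\lambda_i)^2\ge\|\delta G\|^2.$$
So $G$ is $1$-Lipschitz. A continuous selection of $\partial c$ is the gradient of $c$. ∎

By a *deterministic first-order method* we mean any rule which, at step $n$, uses the answers $(c(y_i),\nabla c(y_i))$, $i<n$, to choose a test point $y_n$ and an approximation $x_n$. Memory and computation are unrestricted. Methods with inner loops are included, since $x_n$ may be repeated.

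**Theorem 3.15** *Let $E=\mathbb R^3$ and $F\equiv(0,1,0)$. For every deterministic first-order method there is a convex function $c$ with $1$-Lipschitz gradient such that $C=\{c\le0\}$ is a compact convex quadrilateral and $\{x_n\}$ does not converge to a solution of $VI(C,F)$.*

**Proof.** Write points as $(s,t,w)$. Then $VI(C,F)$ is the problem of minimizing $t$ over $C$. Put $\theta_j=1-2^{-j}$, and define
$$(l_j,r_j)=\begin{cases}(\theta_j,\theta_{j+1}),&j\text{ even},\\(\theta_{j+1},\theta_j),&j\text{ odd}.\end{cases}$$
Both $l_j$ and $r_j$ increase weakly to $1$. Let $H_j$ be the inequality $t\ge(1-s)l_j+sr_j$. On $0\le s\le1$, its right side has the unique minimizer $s_j$, where $s_j=0$ for even $j$ and $s_j=1$ for odd $j$.

We build a list of inequalities $a_i\le0$ while the method runs. Each is scaled by a positive factor so that $\|\nabla a_i\|\le2^{-i}$. Start with $j=0$, $I_0=[0,1]$, and the inequalities $0\le s\le1$, $t\le2$ and $H_0$. When the method has chosen $y_n$ and $x_n$, do the following.

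1. If $|s(x_n)-s_j|\le1/3$, increase $j$ by one and append $H_j$.
2. Choose a closed interval $I_n\subset I_{n-1}$ of length in $(0,2^{-n}]$ that does not contain $w(y_n)$. Append the two inequalities expressing $w\in I_n$.
3. Answer with $c(y_n)$ and $\nabla c(y_n)$, computed by Lemma 3.14 from the current list. Let $\sigma_n$ be the corresponding value of $\sigma(y_n)$.

We have $\sigma_n>0$, because $y_n$ violates an inequality appended in item 2. We can therefore scale every function appended at step $n$ so that, in addition, $a_i(y_m)\le\sigma_m$ for all $m<n$.

Let $\{w_0\}=\bigcap_nI_n$. The point $(0,2,w_0)$ satisfies all the inequalities, so the complete list defines a function $c$ by Lemma 3.14. By the last assertion of that lemma, all our answers are correct for this $c$. Hence the method, applied to $c$, produces exactly the sequence $\{x_n\}$ above. Furthermore,
$$C=\{(s,t,w_0):0\le s\le1,\ (1-s)l+sr\le t\le2\},$$
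where $(l,r)$ is the final value of $(l_j,r_j)$, or $(1,1)$ if $j\to\infty$.

**Case 1** The index $j$ increases infinitely often. Then $s(x_n)$ is infinitely often within $1/3$ of $0$ and infinitely often within $1/3$ of $1$. So $\{x_n\}$ does not converge.

**Case 2** The index $j$ is eventually constant. Then $VI(C,F)$ has a unique solution, whose first coordinate is $s_j$. But $|s(x_n)-s_j|>1/3$ for all large $n$. So $\{x_n\}$ does not converge to this solution. ∎

**Remark 3.16** The problems in Theorem 3.15 satisfy all the assumptions of [2]. Their gradients supply separating functionals as in (3.2), so the interior condition cannot be dropped from Theorem 3.7. By compactness, each of them also satisfies $\omega_R(\varepsilon)\to0$ as $\varepsilon\downarrow0$, and is therefore solved by Algorithm 3.11 for suitable tolerances. Thus Theorems 3.13 and 3.15 separate two statements: for every prescribed modulus of the error bound there is a convergent method, but no deterministic first-order method serves all moduli.
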